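# Permutation Equivariance Delays Memorization in Graph Diffusion until Exponential Training Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model trained to convergence reproduces its training set. Symmetry has been proposed as a way to postpone this, but the existing theory measures parameter errors at one noise level. We determine the effect on generated samples for masked diffusion on random graphs with $N$ vertices, trained by kernel gradient flow. Without symmetry, the model copies its training graphs by time $\exp(O(\log^2N))$. With permutation equivariance, the copying time is $\exp(N^{1+o(1)})$, even for a single training graph. If the number of training graphs tends to infinity, however slowly, the equivariant model also generates the population in total variation throughout a superpolynomial interval. The delay arises because copying requires graph matching from a vanishing fraction of the entries. The lower bound is unconditional and extends to learned features of degree $N^{1-\varepsilon}$. A version holds for Gaussian diffusion.

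## 1 Introduction

Diffusion models typically generate new samples early in training and copies of their training data later (Bonnaire et al., 2025). The interval between these events is the *generalization regime*. Its length determines how much training a model can tolerate.

Anonymous (2026) asked whether symmetry enlarges this regime. That paper shows that orbit averaging can slow one block of frozen features more than another, by a factor that is at most the group order in its cyclic construction. It uses one diffusion time and a projected target, and it leaves open the connection to generated samples. We establish this connection for the symmetry of graph generation, the relabeling of vertices, and find an exponential delay.

The mechanism is as follows. An equivariant denoiser can use a training graph only by matching it to the partly generated graph. It must do so early: once a large multiple of $N\log N$ entries have been drawn from the population, no relabeled training graph agrees with them. Matching from so few entries requires polynomial degree $N^{1-o(1)}$, and gradient flow needs time exponential in the degree.

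The main obstacle is that the loss constrains the denoiser only on masked training graphs, while a sampler that does not copy leaves that set. We overcome it by showing that low-degree polynomials have comparable norms under the training law and under the population.

**Contributions.** We compare two models with the same features, data, loss and sampler.

1. We prove that equivariance raises the copying time from at most quasi-polynomial to $\exp(N^{1+o(1)})$, with matching upper and lower exponents. We also prove a superpolynomial interval of accurate generation (Theorem 5.2).
2. We determine the fitting time as a function of the noise level. At constant noise it is only quasi-polynomial, so an analysis there misses the exponential delay (Theorem 5.4).
3. We extend the lower bound to learned low-degree features under any optimizer (Theorem 5.6), and to Gaussian noise under a Lipschitz condition on the final steps (Theorem 5.8).

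**Organization.** Sections 2 and 3 cover earlier work and background. Section 4 sets up the models, Section 5 states the results, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

**Diffusion learning dynamics.** Bonnaire et al. (2025) find a memorization time proportional to the sample size. For non-equivariant kernels with sample size proportional to dimension, Latourelle-Vigeant et al. (2026) separate overfitting at polynomial times from convergence to the empirical denoiser at superpolynomial times. Like these theories, we train a separate readout at each noise level.

**Symmetry in diffusion models and invariant features.** Mei et al. (2021) and Ghosh et al. (2021) quantify the gains of invariant kernels in regression. An exact equivariant minimizer generates the orbits of the training data (Perera et al., 2026). Yan et al. (2024) observed that invariant graph diffusion models struggle to reproduce ten training graphs that non-invariant models reproduce well. They attribute this to the $N!$ modes of the target, without a lower bound on training. Laabid et al. (2024) study a different obstruction, to copying a graph given as a conditioning input. We know of no earlier theorem that determines the copying time of an equivariant diffusion model.

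**Computational barriers.** Counting unlabeled graphs to bound low-degree tests of graph correlation is due to Mao et al. (2021) and Ding et al. (2023). Matching through small subgraphs appears in Barak et al. (2019), and our union bound over relabelings follows Cullina and Kiyavash (2016). Hard denoising problems are known to obstruct sampling (Ghio et al., 2024; Montanari and Vu, 2025) and to arise in masked diffusion (Kim et al., 2025). Theorem 5.8(ii) adapts Montanari and Vu's idea of combining hardness at high noise with a Lipschitz drift at low noise. In our setting the population is easy to denoise, and symmetry makes only the memorizing solution hard.

## 3 Preliminaries

**Notations.** Let $\mathcal E$ be the set of vertex pairs and $d=\binom N2$. A graph is a vector $x\in\{\pm1\}^{\mathcal E}$. For $M\subseteq\mathcal E$, the vector $x_M$ equals $x$ on $M$ and zero elsewhere. Limits are taken as $N\to\infty$, and "w.h.p." means with probability $1-o(1)$ over the training set. Constants $c,C>0$ depend only on fixed parameters.

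### 3.1 Diffusion denoising

We use masked diffusion, revealing one entry per step (Austin et al., 2021; Hoogeboom et al., 2022). There is a denoiser $F_j:\{0,\pm1\}^{\mathcal E}\to\mathbb R^{\mathcal E}$ for each *level* $j=0,\dots,d-1$. Let $\bar F_j$ be its clipping to $[-1,1]$.

The sampler visits the pairs in uniformly random order. If the revealed set $M$ has size $j$ and the next pair is $e$, it sets $x_e=1$ with probability $(1+\bar F_{j,e}(x_M))/2$, and $x_e=-1$ otherwise. By the chain rule, the posterior means $F^*_{j,e}=\mathbb E_\pi[x_e\mid x_M]$ generate a law $\pi$ exactly.

### 3.2 Group actions and orbit averaging

The group $G=S_N$ acts on $\mathcal E$ by relabeling vertices, and hence on $\mathbb R^{\mathcal E}$. We write $GS$ for the orbit of $S\subseteq\mathcal E$. A map is *equivariant* if $F(gy)=gF(y)$. The average

$$(\mathrm{Avg}_GF)(y)=\frac1{|G|}\sum_{g\in G}g^{-1}F(gy)$$

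is equivariant. It transforms outputs as well as inputs, so the target need not be projected. The *edit distance* between graphs $x$ and $z$ is the least Hamming distance between $x$ and a relabeling $gz$.

## 4 Problem Setup

Fix $q\in(0,1)$ and $b\ge1$. Put $\theta=2q-1$ and $\lambda=\min\{q,1-q\}$. The population $\mu$ is the Erdős–Rényi law, whose entries are independent with mean $\theta$. The training graphs $x^1,\dots,x^n$ are independent draws from $\mu$, with $1\le n\le N^b$. Let $\pi_{\rm base}$ be their empirical law, and let $\pi_{\rm avg}$ be that law after a uniformly random relabeling.

### 4.1 Two matched models

At level $j$ we use the inner-product kernel

$$\mathsf K(y,y')=h\big(\langle y,y'\rangle/j\big),\qquad h(u)=\sum_{k\ge0}h_ku^k,\qquad h(1)\le1,\quad h_k\ge(k+2)^{-b(k+1)},$$

replacing the denominator by $1$ when $j=0$. For suitable $b$, this covers the Gaussian kernel $h(u)=e^{u-1}$ and kernels whose coefficients are positive and decay polynomially. The frozen features are the monomials

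$$\phi_\alpha(y)=\Big(\frac{h_{|\alpha|}\,|\alpha|!}{\alpha!\,j^{|\alpha|}}\Big)^{1/2}y^\alpha .$$

For a Hilbert–Schmidt readout $\mathbf A$, the **Base model** is $F_{\mathbf A}=\mathbf A\phi$ and the **Avg model** is $\mathrm{Avg}_GF_{\mathbf A}$.

### 4.2 Target and loss

At level $j$, let $(M,e)$ be uniform subject to $|M|=j$ and $e\notin M$. Define

$$L_j^\pi(F)=\mathbb E_{M,e}\,\mathbb E_{x\sim\pi}\big(F_e(x_M)-x_e\big)^2 .$$

Both models follow the flow $\dot{\mathbf A}=-\frac12\nabla_{\mathbf A}L_j^{\pi_{\rm base}}$ from $\mathbf A=0$, for the same time $\tau$ at every level. Their generated laws are $P^{\rm base}_\tau$ and $P^{\rm avg}_\tau$.

## 5 Main Results

### 5.1 Dynamics and the generalization regime

We use three standard properties of the flow.

**Lemma 5.1** (Dynamics, proof in Appendix A). *The Avg model has the same trajectory as the Base model trained on $\pi_{\rm avg}$. With $\pi=\pi_{\rm base}$ or $\pi_{\rm avg}$ accordingly, the trained denoiser $F^\tau$ at level $j$ satisfies*

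$$L_j^\pi(F^\tau)\le L_j^\pi(F_{\mathbf A})+\|\mathbf A\|^2/\tau\quad\text{for every }\mathbf A,\tag{1}$$

$$F^\tau_e(y)=\mathbb E\big[\mathsf K(y,x'_{M'})\,\mathbf 1\{e'=e\}\,r_\tau(x',M',e')\big],\qquad \mathbb E r_\tau^2\le\tau^2,\tag{2}$$

*for some function $r_\tau$, where $(x',M',e')$ is distributed as in the loss.*

A *copy* is a graph isomorphic to a training graph. We give both models an initial training period $N^5$, which suffices to learn the edge density, and define

$$\tau_{\rm mem}=\inf\{\tau\ge N^5:\ P_\tau(\text{copy})\ge1/2\}.$$

For $q=1/2$, the time $N^5$ can be replaced by $0$ here and below.

### 5.2 Symmetric group case

**Theorem 5.2** (Exponential delay, proof in Appendices C and D). *Fix $a,\varepsilon>0$ with $a+\varepsilon<1$. The following hold w.h.p., uniformly over the stated times.*

*(i) If $n\to\infty$ and $N^5\le\tau\le N^{c\log n/\log\log n}$, then $\mathrm{TV}(P^{\rm avg}_\tau,\mu)=o(1)$.*

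*(ii) If $N^5\le\tau\le\exp(N^a)$, then with probability $1-o(1)$ a sample from $P_\tau^{\rm avg}$ has edit distance at least $\frac\lambda2N^{2-a-\varepsilon}$ from every training graph.*

*(iii) If $\tau\ge\exp(CN\log^2N)$, then $\mathrm{TV}(P^{\rm avg}_\tau,\pi_{\rm avg})=o(1)$.*

*(iv) If $\tau\ge\exp(C\log^2N)$, then $\mathrm{TV}(P^{\rm base}_\tau,\pi_{\rm base})=o(1)$.*

*Since $a<1$ is arbitrary, w.h.p.*

$$\boxed{\ \tau_{\rm mem,avg}=\exp\big(N^{1+o(1)}\big),\qquad \tau_{\rm mem,base}\le\exp\big(C\log^2N\big).\ }$$

*Remark 5.3.* Part (ii) includes $n=1$. By part (iii), the equivariant model can represent the memorizing solution and eventually finds it. The separation is therefore one of training time, and it survives any polynomial rescaling of the learning rate.

### 5.3 Dependence on the noise level

The optimal population loss is $1-\theta^2$. Let $\tau_{\rm fit}(j)$ be the first time at which the Avg model's training loss at level $j$ is at most half this value.

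**Theorem 5.4** (Fitting time, proof in Appendices C and D). *For fixed $a\in(0,1)$, w.h.p.*

$$\tau_{\rm fit}\big(\lceil dN^{-a}\rceil\big)=\exp\big(N^{a+o(1)}\big),\qquad \tau_{\rm fit}\big(\lceil d/2\rceil\big)\le\exp(C\log^3N).$$

*Remark 5.5* (Mechanism of the delay). With half the entries revealed, the model fits the mixture of all $nN!$ relabeled graphs in quasi-polynomial time. So the number of modes alone does not explain the delay. For exponentially longer, the model can predict hidden entries of its training graphs but does not generate those graphs. This agrees with the report of Jamadandi and Keriven (2026) that sample-level metrics can miss memorization. In particular, Theorem 5.2 is not a privacy guarantee.

### 5.4 Learned features

**Assumptions.** Take $a,\varepsilon$ as in Theorem 5.2 and $m=\lceil N^{2-a-\varepsilon}\rceil$. For $j<m$, let $F_j$ be an equivariant denoiser that depends on the training set in any way. Assume that each map $x_M\mapsto F_{j,e}(x_M)$ is uniformly within $N^{-3}$ of a polynomial of degree at most $N^a$. The denoisers at later levels are unrestricted.

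**Theorem 5.6** (Arbitrary training, proof in Appendix C). *W.h.p., the conclusion of Theorem 5.2(ii) holds for every such family that satisfies*

$$\max_{j<m}\big[L_j^{\pi_{\rm base}}(F_j)-L_j^{\pi_{\rm base}}(\theta)\big]\le o(1/m),$$

*where $\theta$ denotes the constant denoiser.*

*Remark 5.7.* This covers equivariant networks with quadratic activations, depth at most $a\log_2N$, and any width. The loss condition holds at all times for any descent method started from the best constant predictor. Without equivariance the statement fails at degree zero: for $n=1$, take $F_j\equiv x^1$.

### 5.5 Gaussian diffusion

**Assumptions.** In this subsection $\mu=\mathcal N(0,I_d)$, so the graphs are weighted. Noisy inputs are $z=e^{-t}x+\sqrt{1-e^{-2t}}\,\xi$ with $\xi\sim\mu$. The score model is $-z+u_t(z)$, where $u_t$ is the Avg model for the kernel $\exp(\langle z,z'\rangle/d)$. It follows gradient flow on the full score-matching loss

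$$L(u_t)=\mathbb E\big\|-z+u_t(z)+\xi/\sqrt{1-e^{-2t}}\big\|^2,$$

with $x$ drawn from the training set. The flow starts at $u_t=0$, which gives the population score.

Take $\eta\in[N^{-b},1/2]$, $T\le N^b$ and $t_i=i\eta$. With independent $\xi_i\sim\mu$, the sampler is

$$Z_T\sim\mu,\qquad Z_{i-1}=e^{-\eta}Z_i+2\eta\,u_{t_i}(Z_i)+\sqrt{1-e^{-2\eta}}\,\xi_i .$$

For $a,\varepsilon$ as above, let $i_*$ be the first index with $e^{-2t_{i_*}}\le N^{-a-\varepsilon}$, and assume $i_*\le T$.

**Theorem 5.8** (Gaussian noise, proof in Appendix E). *The following hold w.h.p., uniformly over the stated times.*

*(i) If $n\to\infty$ and $\tau\le N^{c\log n/\log\log n}$, the law of $Z_0$ is $o(1)$ from $\mu$ in total variation.*

*(ii) If $\tau\le\exp(N^a)$, the law of $Z_{i_*}$ is $o(1)$ from $\mu$ in total variation. Suppose also that the steps $i\le i_*$ use arbitrary equivariant $\Lambda$-Lipschitz maps as $u_{t_i}$, for a fixed $\Lambda$ with $\Lambda(a+\varepsilon)<1/2$. Then $\min_{\nu,g}\|Z_0-gx^\nu\|^2\ge(1-o(1))d$ with probability $1-o(1)$.*

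## 6 Conclusion

In masked graph diffusion, permutation equivariance moves the onset of copying from at most quasi-polynomial to exponential training time. The delay is produced at the highest noise levels, where the sampler commits to entries before the model can match them to a training graph.

The results concern populations with independent entries and separate readouts across levels. Accuracy in total variation is proved only on the superpolynomial interval. Beyond it we prove novelty, at a distance that is a vanishing fraction of $d$. Graphs with latent structure, shared networks, and an exponential Gaussian bound without the Lipschitz condition remain open.

## Proof Roadmap

Appendix B shows that a low-degree denoiser with small training loss is nearly constant on population inputs. Appendix C shows that gradient flow produces such a denoiser, which gives the lower bounds. Appendix D constructs memorizing denoisers of controlled norm, which gives the upper bounds. Appendix E treats Gaussian noise.

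## A Frozen-Feature Dynamics

*Proof of Lemma 5.1.* We have $\phi(gy)=U_g\phi(y)$ for a permutation $U_g$ of the features. Hence $\Pi\mathbf A=|G|^{-1}\sum_gg^{-1}\mathbf AU_g$ is an orthogonal projection, and the Avg model is $F_{\Pi\mathbf A}$. The losses under $\pi_{\rm base}$ and $\pi_{\rm avg}$ agree on equivariant maps. The function $\mathbf A\mapsto L_j^{\pi_{\rm avg}}(F_{\mathbf A})$ is $G$-invariant, so its gradient flow from zero stays in the range of $\Pi$. It is therefore the flow of the Avg model.

Write $L=L_j^\pi$. Convexity gives $\frac{d}{d\tau}\|\mathbf A_\tau-\mathbf A\|^2\le L(F_{\mathbf A})-L(F^\tau)$. Integrating and using that the loss decreases proves (1).

Integrating the flow gives (2) with $r_\tau=\int_0^\tau(x'_{e'}-F^s_{e'}(x'_{M'}))\,ds$. The integrand has $L^2$ norm at most $\sqrt{L(0)}=1$. ∎

## B Comparing the Training Law with the Population

In Appendices B and C, $\pi=\pi_{\rm avg}$ and $L_j=L_j^\pi$. We use two choices of a degree $D$ and a number of steps $m$:

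- **Regime I:** $n\to\infty$, $D=\lfloor\log n/(4\log\log n)\rfloor$ and $m=d$.
- **Regime II:** $D=\lceil N^a\rceil$ and $m=\lceil N^{2-a-\varepsilon}\rceil$.

Put $p=m/d$. In Regime I, $(CD)^{D+C}\le n^{1/4+o(1)}$ for every constant $C$. In Regime II, $pD\le6N^{-\varepsilon}$.

Let $\chi_S=\prod_{e\in S}(x_e-\theta)/\sqrt{1-\theta^2}$ be the orthonormal basis of $L^2(\mu)$, and let $\|\cdot\|$ be the norm of this space. Define

$$c_S=\mathbb E_\pi\chi_S=\frac1{n|GS|}\sum_{\nu}\sum_{T\in GS}\chi_T(x^\nu).$$

For $S\ne\emptyset$, orthonormality gives $\mathbb Ec_S^2=1/(n|GS|)$. A graph with $k$ edges has at most $2k$ non-isolated vertices, so there are at most $\binom{2k^2}k\le(6k)^k$ orbits of $k$-sets. Thus

$$\mathbb E\sum_{|S|=k}c_S^2\le(6k)^k/n.\tag{3}$$

### B.1 A level inequality

Hypercontractivity gives $\|f\|_r\le(r/\lambda)^{k/2}\|f\|$ for $r\ge2$ and $\deg f\le k$ (O'Donnell, 2014, Theorem 10.21). The next lemma is a form of the standard level-$k$ inequality. Set $B_0=1$ and $B_k=(12D/(\lambda^2k))^k$.

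**Lemma B.1.** *If $\deg f\le D$, $|w|\le1$ and $0\le k\le2D$, then $\sum_{|S|=k}(\mathbb E_\mu[f^2w\chi_S])^2\le B_k\|f\|^4$.*

*Proof.* The case $k=0$ is clear. Otherwise let $\psi$ have degree $k$ and norm one, and take $r=4D/k\ge2$. Hölder's inequality and interpolation give

$$\mathbb E_\mu[f^2|\psi|]\le\|\psi\|_r\|f\|^2_{2r/(r-1)}\le\|\psi\|_r\|f\|^{2-4/r}\|f\|_4^{4/r}\le(r/\lambda)^{k/2}(3/\lambda)^{k/2}\|f\|^2 .$$

The right side is $\sqrt{B_k}\|f\|^2$. Take the supremum over $\psi$. ∎

### B.2 Good masks

Call $M$ *good* if $\mathbb E_\pi f^2\ge\frac12\|f\|^2$ for every polynomial $f$ of degree at most $D$ in $x_M$, and *bad* otherwise. Subsets of good masks are good.

**Lemma B.2** (Norm comparison). *In either regime, w.h.p., a uniform mask of any size $j\le m$ is bad with probability at most $N^{-3}$.*

*Proof.* It suffices to treat $j=m$. For $\|f\|=1$,

$$\mathbb E_\pi f^2-1=\sum_{S\subseteq M,\ 1\le|S|\le2D}c_S\,\mathbb E_\mu[f^2\chi_S].\tag{4}$$

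By Lemma B.1, the terms of size $k$ contribute at most $Y_k=(B_k\sum_{S\subseteq M,|S|=k}c_S^2)^{1/2}$ in absolute value. Since $\mathbb P(S\subseteq M)\le p^{|S|}$, (3) gives

$$\mathbb EY_k\le n^{-1/2}(CpD)^{k/2}.$$

In Regime I, $M=\mathcal E$ and $\sum_{k\le2D}\mathbb EY_k=o(1)$, which proves the claim.

In Regime II, let $k_0=\lceil8/\varepsilon\rceil$. Then $\sum_{k>k_0}\mathbb EY_k=O(N^{-4})$. By Markov's inequality, w.h.p. the fraction of masks with $\sum_{k>k_0}Y_k>1/4$ is at most $N^{-3}/2$.

It remains to treat the boundedly many orbits $GS$ with $1\le k=|S|\le k_0$. Put $\delta=\varepsilon/4$. W.h.p., each satisfies $c_S^2\le N^\delta/|GS|$. Define

$$X_S=\#\{T\in GS:T\subseteq M\},\qquad\omega_S=|GS|\,p^{|S|},$$

and let $J\subseteq S$ minimize $\omega_J$, allowing $J=\emptyset$.

We bound $X_S$ by the moment method, as in Janson et al. (2004). Double counting shows that a set $I$ lies in at most $2^k|GS|/|GI|$ members of $GS$. It lies in none unless it is a relabeled subset of $S$. So for every $U\subseteq\mathcal E$,

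$$\sum_{T\in GS}p^{|T\setminus U|}\le\sum_{I\subseteq U}\#\{T\in GS:T\supseteq I\}\,p^{k-|I|}\le2^{|U|+k}\,\omega_S/\omega_J .$$

Now $\mathbb EX_S^r\le\sum_{T_1,\dots,T_r\in GS}p^{|T_1\cup\dots\cup T_r|}$. Summing over one $T_i$ at a time gives $\mathbb EX_S^r\le C_r(\omega_S/\omega_J)^r$ for every fixed integer $r$. The same argument applied to $J$ gives $\mathbb EX_J^r\le C_r$. Taking $r\ge4/\delta$, all but an $O(N^{-4})$ fraction of masks satisfy

$$X_S\le N^\delta\omega_S/\omega_J,\qquad X_J\le N^\delta .$$

Fix such a mask. Assign each $T\in GS$ with $T\subseteq M$ to one $J'\in GJ$ contained in it, and write $\chi_T=\chi_{J'}\chi_{T\setminus J'}$. The function $\chi_{J'}$ is bounded by a constant. Applying Lemma B.1 for each $J'$ gives $\sum_T(\mathbb E_\mu[f^2\chi_T])^2\le CX_JD^{k-|J|}$.

By Cauchy–Schwarz, the squared contribution of this orbit to (4) is at most

$$C\,c_S^2X_SX_JD^{k-|J|}\le CN^{3\delta}\,\frac{(pD)^{k-|J|}}{|GJ|}.$$

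If $J\neq S$, this is $O(N^{3\delta-\varepsilon})$. If $J=S$, it is $O(N^{3\delta-2})$, because $|GS|\ge d/k$. Both bounds are $o(1)$, uniformly in $f$. Hence the right side of (4) has absolute value at most $1/4+o(1)$ for all but an $N^{-3}$ fraction of masks. ∎

### B.3 From training loss to generated samples

Call a denoiser $F$ at level $j$ *admissible* if $L_j(F)\le5$ and

$$F_e(x_M)=\theta+f_{M,e}(x_M)+R_{M,e}(x_M),$$

where $\deg f_{M,e}\le D$ and $\mathbb ER^2\le N^{-6}$ both for $x\sim\pi$ and for $x\sim\mu$. These expectations include $(M,e)$.

**Proposition B.3.** *In either regime, w.h.p. there are numbers $\zeta_j\ge0$ with $\sum_{j<m}\zeta_j=o(1)$ such that every admissible $F$ at level $j<m$ satisfies*

$$\mathbb E_{M,e}\mathbb E_\mu(\bar F_e(x_M)-\theta)^2\le8\,[L_j(F)-L_j(\theta)]+\zeta_j.\tag{5}$$

*Proof.* Let $\beta^2=\sum_{S\subseteq M,|S|\le D}c^2_{S\cup\{e\}}$. Expanding $f=f_{M,e}$ in the basis $\chi_S$ gives $|\mathbb E_\pi[(x_e-\theta)f]|\le\beta\|f\|$.

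For a good mask, the loss of $\theta+f$ minus the loss of $\theta$ is therefore at least

$$\tfrac12\|f\|^2-2\beta\|f\|\ge\tfrac14\|f\|^2-4\beta^2 .$$

For a bad mask it is at least $-4$. Also, $L_j(\theta+f)\le L_j(F)+CN^{-3}$. Finally, $(\bar F_e-\theta)^2$ is at most $2f^2+2R^2$, and also at most $4$. Use the first bound on good masks and the second on bad masks. With Lemma B.2, this gives (5) for $\zeta_j=C(\mathbb E_{M,e}\beta^2+N^{-3})$.

At each level $j<m$, a fixed $k$-set $T$ satisfies $e\in T$ and $T\setminus\{e\}\subseteq M$ with probability at most $kp^{k-1}/d$. So by (3),

$$\mathbb E\sum_{j<m}\mathbb E_{M,e}\beta^2\le\frac1n\sum_{k=1}^{D+1}k(6pk)^k=o(1)$$

in both regimes. Markov's inequality finishes the proof. ∎

**Lemma B.4.** *Let $\sigma$ be the sum over $j<m$ of the left side of (5). The order and the first $m$ generated entries are within $C\sqrt\sigma$ in total variation of a uniform order with entries drawn from $\mu$.*

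*Proof.* We may assume $\sigma\le1$. Modify the sampler by replacing $\bar F_e$ with $\theta$ whenever $|\bar F_e-\theta|>\lambda$. Its conditional probabilities then lie in $[\lambda/2,1-\lambda/2]$.

By the chain rule, the KL divergence of the population process from the modified process is at most $C\sigma$. Pinsker's inequality bounds their total variation by $C\sqrt\sigma$.

Along the population process, the replacement condition occurs with probability at most $\sigma/\lambda^2$. Along the modified process it therefore occurs with probability at most $C\sqrt\sigma$. The original and modified samplers can be coupled to agree until it occurs. ∎

## C Lower Bounds on Training Time

Put $\gamma=1/4$ in Regime I and $\gamma=\min\{1/4,1-a\}$ in Regime II. In both, $D\to\infty$ and $D\le2N^{1-\gamma}$.

**Lemma C.1** (Time limits degree). *W.h.p., the Avg model is admissible at every level for all $\tau\le N^{\gamma D/4}$.*

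*Proof.* The loss is at most $1$. Levels $j\le D$ are trivial, so assume $j>D$. For masks $M,M'$ of size $j$, write

$$I=M\cap M',\qquad u=\langle x_M,x'_{M'}\rangle/j,\qquad u_0=\theta^2|I|/j .$$

Split $\mathsf K=\mathsf K^{\le}+\mathsf K^{>}$ as follows. If $|I|\le D$, let $\mathsf K^>=0$. Otherwise let $\mathsf K^\le$ be the degree-$D$ Taylor polynomial of $h$ at $u_0$. In both cases $\mathsf K^\le$ has degree at most $D$ in $x_M$. By (2) and Cauchy–Schwarz, the corresponding remainder obeys

$$\mathbb ER^2\le\tau^2\,\mathbb E(\mathsf K^>)^2.\tag{6}$$

Here $x\sim\pi$ or $\mu$, $x'\sim\pi$, and $x,x',M,M'$ are independent given the data.

We have $|h|\le1$ on the complex unit disc and $u_0\le\theta^2$. Cauchy's estimate bounds the $k$th Taylor coefficient by $(1-\theta^2)^{-k}$. Put $v=|u-u_0|/(1-\theta^2)$. Sum the tail of the series when $v\le1/2$, and bound $h$ and its Taylor polynomial separately when $v>1/2$. In both cases,

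$$|\mathsf K^>|\le3(2v)^D\,\mathbf 1\{|I|>D\}.$$

We claim that, after also averaging over the data,

$$\mathbb E(\mathsf K^>)^2\le(CN^{-\gamma})^{2D}.\tag{7}$$

If $j\le DN^{1/4}$, then $\mathbb P(|I|>D)\le\binom jD(j/d)^D\le(CN^{-1/2})^D$. Since $v\le C$, (7) follows.

Now let $j>DN^{1/4}$. For a fixed $V\subseteq\mathcal E$ and an integer $r\ge1$,

$$\big\||M\cap V|/j\big\|_r\le|V|/d+r/j.\tag{8}$$

Indeed, the $r$th moment is the probability that $r$ independent draws from $M$ all lie in $V$. Given that the earlier draws do, the next repeats one of them with probability at most $r/j$. Otherwise it is a uniform new pair, which lies in $V$ with probability at most $|V|/d$.

Averaged over the data, $(x,x')$ is a mixture of two cases: independent draws from $\mu$, or $(x,gx)$ with $x\sim\mu$ and $g$ uniform. In the second case, let $\Phi_g$ be the set of pairs fixed by $g$. Consider

$$j(u-u_0)=\sum_{e\in I}(x_ex'_e-\theta^2).$$

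Each term with $e\notin\Phi_g$ is centered and shares a variable with at most two other terms. These terms thus split into three classes, each consisting of independent bounded variables. By Hoeffding's inequality, the $L^{2D}$ norm of the sum given $(g,M,M')$ is at most $C\sqrt{D|I|}+|M\cap\Phi_g|$. In the first case the same bound holds without the last term.

If $g$ fixes $s$ vertices, then $|\Phi_g|\le\binom s2+N/2$, so $|\Phi_g|/d\le(s+1)/(N-1)$. The moment $\mathbb Es^r$ is at most the $r$th Bell number, hence at most $r^r$. Therefore

$$\big\||\Phi_g|/d\big\|_r\le Cr/N.\tag{9}$$

Combining (8) and (9),

$$\|u-u_0\|_{2D}\le C\Big(\sqrt{D/d+D^2/j^2}+D/N+D/j\Big)\le CN^{-\gamma}.$$

This proves (7).

By Markov's inequality and a union bound, w.h.p. $\mathbb E(\mathsf K^>)^2\le N^{3-\gamma D}$ given the data, for all levels and both laws of $x$. Then (6) gives $\mathbb ER^2\le N^{3-\gamma D/2}\le N^{-6}$. ∎

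*Proof of Theorem 5.2(i) and (ii).* The constant $\theta$ has a readout of squared norm $d\theta^2/h_0$. For $\tau\ge N^5$, (1) gives $L_j(F^\tau)-L_j(\theta)\le CN^{-3}$. If $\theta=0$, this difference is nonpositive for all $\tau$.

The time intervals in (i) and (ii) end before $N^{\gamma D/4}$ in Regimes I and II, respectively. By Lemma C.1, Proposition B.3 and Lemma B.4, the first $m$ generated entries are $o(1)$ in total variation from population entries. In Regime I we have $m=d$, which proves (i).

In Regime II, fix the order and one relabeled training graph. Population entries disagree with it independently, each with probability at least $\lambda$. The probability of fewer than $\lambda m/2$ disagreements is at most $e^{-\lambda^2m/2}$. Since $a+\varepsilon<1$, we have $nN!\,e^{-\lambda^2m/2}=o(1)$. The sampler never changes a revealed entry, which proves (ii). ∎

*Proof of Theorem 5.6.* By equivariance, the training loss equals $L_j$. The assumptions make each $F_j$ with $j<m$ admissible in Regime II, and the right sides of (5) sum to at most $o(1)$. Apply Lemma B.4 and the preceding union bound. ∎

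*Proof of the lower bound in Theorem 5.4.* Fix $0<a'<a$ and use Regime II with exponents $a'$ and $(a-a')/2$. Then $j=\lceil dN^{-a}\rceil<m$. The left side of (5) is nonnegative, so $L_j(F^\tau)\ge L_j(\theta)-o(1)$ for all $\tau\le\exp(N^{a'})$. By the law of large numbers, $L_j(\theta)=1-\theta^2+o(1)$ w.h.p. ∎

## D Upper Bounds on Training Time

Let $\pi$ be the training law of the model considered, as in Lemma 5.1. Fix a level $j$, and now put $p=j/(d-1)$. Given $e$, the comparison of sampling with and without replacement (Hoeffding, 1963, Theorem 4) gives

$$\mathbb E\,z^{|M\cap V|}\le\exp\big(p(z-1)|V|\big)\qquad(z>0,\ V\subseteq\mathcal E\setminus\{e\}).\tag{10}$$

We approximate the posterior mean $F^*$ by a polynomial that reads few entries.

**Step 1: a small window suffices.** Let $K=\lceil C_1\log N/p\rceil$ for a large constant $C_1$, with $K=\infty$ if $p=0$. For each $e$, fix a window $V_e\subseteq\mathcal E\setminus\{e\}$:

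- For the Base model, take any $\min\{K,d-1\}$ pairs.
- For the Avg model, take a set $U$ of $\min\{K,N\}$ vertices containing the ends of $e$, and all pairs in $U$ other than $e$.

Let $\psi_e(y)$ be the posterior mean of $x_e$ under $\pi$ given the entries that $y$ reveals in $V_e$. Set it to zero where it is undefined. If $V_e=\mathcal E\setminus\{e\}$, then $\psi_e=F_e^*$. Otherwise we claim that $\psi_e(x_M)=x_e$ except with probability $N^{-10}$ over the data and $(x,M,e)$.

Two independent entries differ with probability $\kappa=2q(1-q)$. For the Base model, (10) shows that some other training graph agrees with $x$ on $M\cap V_e$ with probability at most $n\exp(-\kappa pK)\le N^{b-\kappa C_1}$.

For the Avg model, a candidate for the restriction of $x$ to $U$ consists of a training graph and an injection $\iota:U\to[N]$. We label the training graph that produced $x$ so that it equals $x$. The candidates from other training graphs have total probability at most $nN^KN^{-\kappa C_1K/4}$ of agreeing with $x$ on $M\cap V_e$.

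For $x$ itself, there are at most $N^{2s}$ injections that move $s\ge1$ vertices. Each moves at least $s(K-2)/2-1\ge sK/4$ pairs of $V_e$. We can select a third of these pairs $e'$ so that the sets $\{e',\iota e'\}$ are disjoint. By (10), this candidate agrees with $x$ on $M\cap V_e$ with probability at most $N^{-\kappa C_1s/12}$.

For large $C_1$, the union bound leaves only the correct candidate, which proves the claim. Since $L_j^\pi(F)=L_j^\pi(F^*)+\mathbb E(F_e-F_e^*)^2$, in all cases

$$\mathbb E(\psi_e-F_e^*)^2\le4N^{-10},$$

where the expectation includes the data.

**Step 2: polynomial approximation.** For $S\subseteq V_e$ and $s\in\{\pm1\}^S$, set $\Delta(s)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\psi_e(s_T)$. Then $|\Delta(s)|\le2^{|S|}$. With $\ell=\min\{j,\lceil25p|V_e|+15\log N\rceil\}$, define

$$Q_e(y)=\sum_{S\subseteq V_e,\,|S|\le\ell}\ \sum_{s\in\{\pm1\}^S}\Delta(s)\prod_{e'\in S}\frac{y_{e'}^2+s_{e'}y_{e'}}2 .$$

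The product is the indicator that $y$ equals $s$ on $S$. Put $W=|M\cap V_e|$. Möbius inversion gives $|Q_e-\psi_e|\le3^W\mathbf 1\{W>\ell\}$. This vanishes if $\ell=j$. Otherwise (10) gives

$$\mathbb E(Q_e-\psi_e)^2\le2^{-\ell}\,\mathbb E18^W\le2^{-\ell}\exp(17p|V_e|)\le N^{-10}.$$

**Step 3: norm.** The polynomial $Q_e$ has degree at most $2\ell\le2d$, and its coefficients have absolute sum at most $(5d)^\ell$. A monomial of degree $k$ has a readout of squared norm at most $d^k/h_k$. Thus $Q=F_{\mathbf A}$ with $\|\mathbf A\|^2\le\exp(C(\ell+1)\log N)$.

For $j\ge1$ we have $pK\le C_1\log N+1$. Hence at every level

$$\ell\le C\log N\ \ \text{(Base)},\qquad \ell\le C\min\{K,N\}\log N\ \ \text{(Avg)}.$$

*Proof of Theorem 5.2(iii) and (iv).* By Steps 1 and 2, Markov's inequality and a union bound, w.h.p. $\mathbb E(Q_e-F_e^*)^2\le N^{-7}$ at every level. For $\tau\ge N^7\|\mathbf A\|^2$, (1) gives

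$$\mathbb E(F^\tau_e-F_e^*)^2\le2N^{-7}.\tag{11}$$

By Step 3, the stated times suffice.

Couple the trained sampler with the sampler driven by $F^*$, using the same order and the same uniform random numbers. The first disagreement occurs at level $j$ with probability at most $\frac12\mathbb E|\bar F_e^\tau-F^*_e|$, where $x\sim\pi$. The total is $O(dN^{-7/2})=o(1)$. ∎

*Proof of the upper bounds in Theorem 5.4.* The two levels have $K=O(N^a\log N)$ and $K=O(\log N)$. In both cases $K<N$, so Step 1 gives $L_j^\pi(F^*)=o(1)$ w.h.p. By (11) and Step 3, the training loss is $o(1)$ at time $\exp(CK\log^2N)$. ∎

## E Gaussian Diffusion

*Proof of Theorem 5.8.* Use the degree $D$ of Regime I for (i) and of Regime II for (ii). Put $\rho_*=1$ and $\rho_*=N^{-(a+\varepsilon)/2}$, respectively. Consider a grid time with $\rho=e^{-t}\le\rho_*$, and let $\pi_t$ be the noisy version of $\pi_{\rm avg}$.

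**Norm comparison.** Let $H_\alpha$ be the orthonormal Hermite polynomials. Put $c_\alpha=\mathbb E_{\pi_{\rm avg}}H_\alpha$ and $W_k=\sum_{|\alpha|=k}c_\alpha^2$. Then $\mathbb E_{\pi_t}H_\alpha=\rho^{|\alpha|}c_\alpha$. Counting multigraphs as in (3) gives

$$\mathbb EW_k\le\tbinom{2k^2+k}{k}/n\le(9k)^k/n.$$

Gaussian hypercontractivity gives Lemma B.1 with $\lambda=1$. Define

$$Y(\rho)=\sum_{k=1}^{2D}\rho^k\sqrt{B_kW_k},\qquad\beta^2(\rho)=\sum_{k=1}^{D+1}k\rho^{2k}W_k .$$

Both increase with $\rho$ and have expectation $o(1)$ at $\rho_*$, so both are $o(1)$ w.h.p. As in (4), it follows that $\mathbb E_{\pi_t}\|v\|^2\ge\frac12\mathbb E_\mu\|v\|^2$ for every polynomial vector field $v$ of degree at most $D$.

Let $\psi=\sum_{1\le|\alpha|\le D+1}\rho^{|\alpha|}c_\alpha H_\alpha$, so that $\mathbb E_\mu\|\nabla\psi\|^2=\beta^2(\rho)$. Two Gaussian integrations by parts give

$$\begin{aligned}L(v)-L(0)&=\mathbb E_{\pi_t}\|v\|^2-2\,\mathbb E_{\pi_t}[\langle z,v\rangle-\operatorname{div}v]\\&=\mathbb E_{\pi_t}\|v\|^2-2\,\mathbb E_\mu\langle\nabla\psi,v\rangle\ \ge\ \tfrac14\mathbb E_\mu\|v\|^2-4\beta^2(\rho),\end{aligned}\tag{12}$$

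where the loss is taken under $\pi_{\rm avg}$.

**Truncation.** The proof of Lemma 5.1 applies, with a vector residual satisfying $\mathbb E\|r_\tau\|^2\le\tau^2L(0)$. W.h.p. $L(0)\le N^C$ at all grid times.

Put $w=\langle z,z'\rangle/d$, where $z'\sim\pi_t$ and $z\sim\pi_t$ or $\mu$. Truncating $e^w$ at degree $D$ leaves $|\mathsf K^>|\le|w|^De^{|w|}$. Averaged over the data, $(z,z')$ is a mixture of Gaussian pairs with standard marginals and cross-covariance $0$ or $\rho^2g$, with $g$ uniform. In each component, $\langle z,z'\rangle$ has mean in $[0,|\Phi_g|]$ and variance at most $2d$.

Hypercontractivity and (9) give $\|w\|_r\le Cr/N$. Also $\mathbb Ee^{4|w|}\le\mathbb E_\mu e^{4\|z\|^2/d}\le C$. Hence $\mathbb E(\mathsf K^>)^2\le(CD/N)^{2D}$.

As in Lemma C.1, w.h.p. for all grid times and all $\tau\le N^{\gamma D/4}$ we can write $u_t=v+R$, with $\deg v\le D$ and $\mathbb E\|R\|^2\le N^{C-\gamma D/2}$ under both laws. This is smaller than every fixed power of $1/N$. Since $L(u_t)\le L(0)$, (12) yields

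$$\mathbb E_\mu\|u_t\|^2\le32\beta^2(\rho)+o(N^{-b}).$$

**Sampling.** The chain with $u=0$ is stationary with law $\mu$. Over the steps with $e^{-t_i}\le\rho_*$, its KL divergence from the trained chain is at most $2\eta\sum_i\mathbb E_\mu\|u_{t_i}\|^2$. Using $\beta^2(\rho)\le(\rho/\rho_*)^2\beta^2(\rho_*)$, this is at most $C\beta^2(\rho_*)+o(1)=o(1)$. Pinsker's inequality proves (i) and the first claim of (ii).

**The remaining steps.** At a cost of $o(1)$ in probability, take $Z_{i_*}\sim\mu$. Each later step is $e^{2\eta\Lambda}$-Lipschitz in the state. So $Z_0$ is a Lipschitz function of the standard Gaussian vector $(Z_{i_*},\xi_1,\dots,\xi_{i_*})$, with squared Lipschitz constant at most

$$e^{4\Lambda t_{i_*}}(1+2t_{i_*})\le CN^{2\Lambda(a+\varepsilon)}\log N=o(N/\log N).$$

By equivariance, all entries of $\mathbb EZ_0$ are equal. Let $\tilde x^\nu$ be $x^\nu$ with its mean entry subtracted. W.h.p. $\|\tilde x^\nu\|^2=(1+o(1))d$ for all $\nu$. Each $\langle Z_0,g\tilde x^\nu\rangle$ has mean zero. Gaussian concentration and a union bound over the $nN!$ choices give $\max_{\nu,g}|\langle Z_0,g\tilde x^\nu\rangle|=o(d)$ with probability $1-o(1)$.

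Therefore $\langle gx^\nu-Z_0,g\tilde x^\nu\rangle\ge(1-o(1))d$ for all $\nu$ and $g$. Cauchy–Schwarz completes the proof. ∎
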